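\documentclass[reqno,10pt]{amsart}
\usepackage[a4paper,left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title[Integrability of the jump statistics in one-dimensional TV denoising]{Integrability of the jump statistics in one-dimensional TV denoising of sampled random signals}
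\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{total variation, denoising, jump set, taut string method, kinetic equation, Lax pair, coarsening}

\begin{document}

\begin{abstract}
When a one-dimensional signal is denoised by total variation minimization, its jumps can only disappear as the regularization parameter $\alpha$ increases. We determine the statistics of this process for a class of sampled random signals that contains all i.i.d.\ and finite-state hidden Markov inputs with densities. The laws in this class are matrix products over the plateaus of the signal, and we prove that denoising preserves this form. When the factors are bounded, they obey a closed kinetic equation of coagulation type, with $\alpha$ in the role of time. The equation is integrable: it has a Lax pair, and an explicit injective scattering transform turns it into a translation. As an application, we find the rate at which the jumps of i.i.d.\ noise with a density disappear. For noise of variance one, the fraction of surviving jumps is asymptotic to $\pi^2/(12\alpha^2)$ if and only if the tails of the noise are $o(1/(x^2\log x))$. For power tails of exponent $\gamma\in(1,2)$, it is asymptotic to an explicit multiple of $\alpha^{-\gamma}\log\alpha$.
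\end{abstract}
\maketitle

\section{Introduction}

The Total Variation (TV) model of Rudin, Osher, and Fatemi \cite{ROF} is used when the edges of a signal matter as much as its values. The jumps of the denoised signal are read as edges or change points, and the regularization parameter decides which of them are kept.

In one dimension, the model is equivalent to the taut string problem \cite{MvdG,DK} and to the TV flow \cite{Ste,BCNO}, and the jumps form a hierarchy. Cristoferi, Ferreira, Fonseca, and Iglesias \cite{CFFI} proved that the jump set and the jump amplitudes are nonincreasing in the parameter for every bounded input with one-sided approximate limits. For sampled inputs, the nesting goes back to \cite{Ste,FHHT}. Raising the parameter thus drives a coarsening process in which neighboring plateaus merge.

Since the inputs of interest are noisy, one would like to know the law of this process: how many jumps survive, where they lie, and how large they are. The difficulty is that a merger depends on the heights of two neighbors and changes the speed of the resulting plateau. One therefore expects the statistics of one plateau to involve those of two, then three, and so on. We show that monotonicity closes this chain of equations exactly, and that the closed equation is an integrable system.

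We consider inputs that equal $y_j$ on $(j-1,j)$, for $j=1,\dots,n$. Averaging a competitor over these cells increases neither its total variation nor its $L^2$ distance to the input. The TV model on $(0,n)$ therefore takes the following form.

\begin{problem}[ROF]\label{prob:rof}
Let $y\in\R^n$ and $\alpha\geq0$. Find the unique minimizer $u_\alpha\in\R^n$ of
\[
\mathcal I_\alpha[u]:=\frac12\sum_{j=1}^n(u_j-y_j)^2+\alpha\sum_{j=1}^{n-1}|u_{j+1}-u_j|.
\]
\end{problem}

A \emph{plateau} of $u\in\R^n$ is a maximal run of equal entries. Let $\ell_1,\dots,\ell_m$ and $t_1,\dots,t_m$ be the lengths and heights of the plateaus, and let $\sigma_i:=\sgn(t_{i+1}-t_i)$ for $0<i<m$. We attach \emph{boundary signs} $\sigma_0=a$ and $\sigma_m=b$ in $\{-1,0,1\}$ to the two ends. The lengths and signs form the \emph{pattern} of $u$, and the $i$-th plateau has \emph{type} $(\sigma_{i-1},\sigma_i)$. The vectors with a given pattern are parametrized by the cone
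\[
\mathcal C:=\{t\in\R^m:\ \sigma_i(t_{i+1}-t_i)>0\text{ for }0<i<m\}.
\]

\begin{definition}\label{def:kernel}
Fix $d\in\N$. A \emph{kernel} $k$ is a family of integrable functions $k_{ab}(\ell,\cdot)$ on $\R$, indexed by $a,b\in\{-1,0,1\}$ and $\ell\in\N$, whose values are $d\times d$ matrices with nonnegative entries. It is \emph{bounded} if each of these functions is bounded. We denote by $\mu^n_{ab}[k]$ the matrix-valued measure on $\R^n$ given, on the cone of each pattern, by the ordered product
\begin{equation}\label{eq:product}
\prod_{i=1}^m \ell_i\,k_{\sigma_{i-1}\sigma_i}(\ell_i,t_i)\dd t_i .
\end{equation}
We denote by $Z[k]_{ab}(n,\cdot)$ the density of the image of $\mu^n_{ab}[k]$ under $u\mapsto u_1+\dots+u_n$.
\end{definition}

For instance, i.i.d.\ samples with density $p$ correspond to $d=1$, $k_{ab}(1,\cdot)=p$, and $k_{ab}(\ell,\cdot)=0$ for $\ell\geq2$. Further examples are given in Remark~\ref{rem:examples}. Our main result is the following.

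\begin{theorem}\label{thm:main}
For every kernel $k$, there are kernels $(k^\alpha)_{\alpha\geq0}$, with the same $d$ and with $k^0=k$, that have the following properties.
\begin{itemize}
\item[(i)] \emph{(Invariance.)} For every $n$, the image of $\mu^n_{00}[k]$ under $y\mapsto u_\alpha$ is $\mu^n_{00}[k^\alpha]$.
\item[(ii)] \emph{(Linearization.)} The map $k\mapsto Z[k]$ is injective, it is inverted by the recursion \eqref{eq:inverse}, and
\begin{equation}\label{eq:linear}
Z[k^\alpha]_{ab}(n,s)=Z[k]_{ab}\big(n,s-(b-a)\alpha\big).
\end{equation}
\item[(iii)] \emph{(Kinetic equation.)} If $k$ is bounded, then $k^\alpha$ is the unique solution, in the integrated sense \eqref{eq:duhamel}, of
\begin{equation}\label{eq:kinetic}
\Big(\partial_\alpha+\frac{b-a}{\ell}\,\partial_t\Big)k^\alpha_{ab}(\ell,t)
=\sum_{c=\pm1}\sum_{j=1}^{\ell-1}\Big(1-c\,\frac{(\ell-j)a+jb}{\ell}\Big)k^\alpha_{ac}(j,t)\,k^\alpha_{cb}(\ell-j,t).
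\end{equation}
\item[(iv)] \emph{(Lax pair.)} Let $w$ be a formal variable, and set
\[
K:=\sum_{\ell\geq1}w^\ell\big(k^\alpha_{ab}(\ell,t)\big)_{a,b=\pm1},\qquad \Gamma:=\begin{pmatrix}I_d&0\\0&-I_d\end{pmatrix},\qquad M:=\Gamma K,\qquad D:=w\partial_w .
\]
The equations \eqref{eq:kinetic} with $a,b=\pm1$ form a closed system. It is equivalent to the identity $[\mathcal L_1,\mathcal L_2]=0$, for all $\lambda\in\mathbb C$, where
\[
\mathcal L_1:=\partial_\alpha+\lambda\Gamma+[\Gamma,M],\qquad \mathcal L_2:=\partial_t+\lambda D+(DM).
\]
The scattering matrix of $\mathcal L_2$ is the Fourier transform of $Z[k^\alpha]$, in the sense of \eqref{eq:scattering}.
\end{itemize}
\end{theorem}

For $d=1$, we also show that the hierarchy, read from large to small $\alpha$, is a branching process, and we identify its splitting rates for bounded continuous kernels (Proposition~\ref{prop:frag}).

Our second result uses the product structure to determine how fast the jump set $J_{u_\alpha}$ shrinks when the input is pure noise.

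\begin{theorem}\label{thm:rate}
Let $y_1,y_2,\dots$ be i.i.d.\ with a density. Then, the limit $\rho(\alpha):=\lim_{n\to\infty}\frac1n\EE\,\#J_{u_\alpha}$ exists for all $\alpha>0$, and it is given by \eqref{eq:rho}. Assume further that $\EE y_1=0$.
\begin{itemize}
\item[(a)] If $\EE y_1^2=1$, then for every $\eps\in(0,1)$ and all sufficiently large $\alpha$,
\begin{align*}
\rho(\alpha)&\geq(1-\eps)\Big[\frac{\pi^2}{12\alpha^2}+2(\log\alpha)\,\PP\big(|y_1|>(2+\eps)\alpha\big)\Big],\\
\rho(\alpha)&\leq(1+\eps)\Big[\frac{\pi^2}{12\alpha^2}+2(\log\alpha)\,\PP\big(|y_1|>(2-\eps)\alpha\big)\Big].
\end{align*}
In particular, $\alpha^2\rho(\alpha)\to\pi^2/12$ as $\alpha\to\infty$ if and only if $x^2(\log x)\,\PP(|y_1|>x)\to0$ as $x\to\infty$.
\item[(b)] If $x^\gamma\,\PP(\pm y_1>x)\to c_\pm$ as $x\to\infty$, where $1<\gamma<2$ and $0<c_++c_-<\infty$, then, as $\alpha\to\infty$,
\[
\rho(\alpha)\sim2\gamma\big(\theta c_++(1-\theta)c_-\big)\frac{\log\alpha}{(2\alpha)^\gamma},\qquad
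\theta:=\frac12+\frac1{\pi\gamma}\arctan\Big(\frac{c_+-c_-}{c_++c_-}\tan\frac{\pi\gamma}2\Big).
\]
\end{itemize}
\end{theorem}

The closest earlier results concern the taut string around a Brownian path in a tube of fixed width. Lifshits and Setterqvist \cite{LS} proved a law of large numbers for its energy. Schertzer \cite{Sch} found a renewal structure based on the $h$-extrema of Neveu and Pitman \cite{NP}, and Lemma~\ref{lem:exit} below is a variant of his observation. Lifshits and Podchishchailov \cite{LP} computed the limiting distribution of the slope. For Gaussian noise, the constant $\pi^2/12$ can be anticipated from their work and the degrees of freedom formula of \cite{TT}. To our knowledge, neither a closed evolution in $\alpha$ nor the dependence on the tails in Theorem~\ref{thm:rate} was known.

Theorem~\ref{thm:main} is modeled on the kinetic theory of shocks in scalar conservation laws, due to Menon and Srinivasan \cite{MS}, Menon \cite{Men}, and Kaspar and Rezakhanlou \cite{KR}. Other exactly solvable coarsening models appear in \cite{FLM,GM}. The one-sided analog of \eqref{eq:product} is the classical description of the convex minorant of a random walk \cite{Spi,APRU}. The Lax pair in (iv) is itself known: $\mathcal L_1$ is the operator of \cite{AKNS}, and for $d=1$ the system is a real form of the $(2+1)$-dimensional nonlinear Schr\"odinger equation of \cite{Cal,Str}. What is new is that it governs TV denoising.

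\begin{remark}\label{rem:examples}
Let $(\xi_j)$ be a Markov chain on $d$ states with transition matrix $\Pi$, and let the samples be conditionally independent, with $y_j$ having density $p_{\xi_j}$. Set $P(t)_{rr'}:=\Pi_{rr'}p_{r'}(t)$ and
\begin{equation}\label{eq:hmm}
k_{ab}(1,t):=P(t),\qquad k_{ab}(\ell,t):=0\quad\text{for }\ell\geq2 .
\end{equation}
If the row vector $v$ is the law of $\xi_0$, then $y$ has law $v\,\mu^n_{00}[k]\mathbf 1$, where $\mathbf 1$ is the vector of ones. Hence, $u_\alpha$ has law $v\,\mu^n_{00}[k^\alpha]\mathbf 1$. This covers a finite-state Markov signal corrupted by noise. Taking the position as the state, it also covers any fixed signal of length $n$ corrupted by independent noise with densities. For these inputs, $k^\alpha$ is given by the explicit integral \eqref{eq:wh}.
\end{remark}

\begin{remark}
The logarithm in Theorem~\ref{thm:rate} can be pictured as follows: a sample larger than $2\alpha$ survives as a spike, flanked by staircases with about $\log\alpha$ steps. Finite variance does not make this effect negligible. For example, if the noise has mass comparable to $j^{-2}e^{-2j^3}$ on $[e^{j^3},e^{j^3}+1]$ for all large $j$, then (a) gives $\limsup_{\alpha\to\infty}\alpha^2\rho(\alpha)=\infty$.
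\end{remark}

\subsection{Strategy of the proof}

In Section~\ref{sect:TS}, we allow each end of the taut string to be pinned at the top, the center, or the bottom of the tube. With this freedom, solutions can be cut and glued at their jumps.

Section~\ref{sect:main} proves Theorem~\ref{thm:main}. The measure \eqref{eq:product} factorizes at the jumps of the input, while the solution map factorizes at the jumps of the output. By monotonicity, every jump of the output is a jump of the input with the same sign, so the two factorizations are compatible. This gives the invariance. The sum of the entries evolves linearly in $\alpha$, which gives \eqref{eq:linear}. We then show that solutions of \eqref{eq:kinetic} satisfy \eqref{eq:linear} as well, and conclude by injectivity.

Section~\ref{sect:rate} proves Theorem~\ref{thm:rate}. We express $\rho$ through two exit probabilities of a random walk, which solve $\mathcal L_2g=0$ at $\lambda=0$, $w=1$. Plateaus of small height produce the constant $\pi^2/12$, and the higher ones produce the logarithm.

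\subsection{Notation and preliminaries}

A vector $u$ has a jump of sign $c\in\{-1,1\}$ at $j$ if $c(u_{j+1}-u_j)>0$, and $J_u$ is the set of its jump points. We abbreviate the signs $\pm1$ by $\pm$, identify kernels that agree a.e., and write
\[
S_0:=0,\qquad S_j:=y_1+\dots+y_j,\qquad h:=2\alpha.
\]

We use some classical facts on random walks. For i.i.d.\ samples with a density, $\sup_x\PP(|S_\ell-x|\leq r)\to0$ as $\ell\to\infty$ for each $r$ \cite[Ch.~III]{Pet}. In case (a) of Theorem~\ref{thm:rate}, set $\gamma:=2$ and $\theta:=1/2$. In both cases (a) and (b), we then have
\begin{gather}
\lim_{\ell\to\infty}\PP(S_\ell>0)=\theta\in(0,1),\label{eq:R1}\\
\PP\Big(\max_{j\leq\ell}|S_j|\geq r\Big)\leq C\ell^{1/\gamma}/r,\label{eq:R2}\\
\sup_x\PP(|S_\ell-x|\leq r)\leq C(1+r)\ell^{-1/\gamma}\label{eq:R3}
\end{gather}
for all $\ell\geq1$ and $r>0$. The first is the stable limit theorem \cite[XVII.5]{Fel} together with Zolotarev's formula \cite[Ch.~VIII]{Ber}. The second follows from Doob's inequality and the bound $\EE|S_\ell|\leq C\ell^{1/\gamma}$, obtained by truncating the samples at $\ell^{1/\gamma}$. The third follows from Esseen's concentration inequality \cite[Ch.~III]{Pet}, since $|\EE e^{i\xi y_1}|\leq e^{-|\xi|^\gamma/C}$ near $\xi=0$. Finally, in case (a), let $m_\pm$ be the mean of the first positive value of $(\pm S_j)_{j\geq1}$. Then \cite[XVIII.5]{Fel},
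\begin{equation}\label{eq:R4}
m_+m_-=1/2 .
\end{equation}

\section{The taut string problem with prescribed ends}\label{sect:TS}

\begin{problem}[Prescribed ends]\label{prob:ends}
Let $y\in\R^n$, $\alpha\geq0$, and $a,b\in\{-1,0,1\}$. Find the unique minimizer $T^{ab}_\alpha y$ of
\[
u\mapsto\mathcal I_\alpha[u]+\alpha(au_1-bu_n).
\]
\end{problem}

Problem~\ref{prob:rof} is the case $a=b=0$. By convexity, $u=T^{ab}_\alpha y$ if and only if there is a \emph{certificate}, that is, a vector $(z_0,\dots,z_n)\in[-\alpha,\alpha]^{n+1}$ with
\begin{equation}\label{eq:kkt}
\begin{gathered}
z_0=a\alpha,\qquad z_n=b\alpha,\qquad u_j-y_j=z_j-z_{j-1}\quad(1\leq j\leq n),\\
z_j=c\alpha\quad\text{whenever $u$ has a jump of sign $c$ at $j$.}
\end{gathered}
\end{equation}
The points $(j,S_j+z_j)$ trace the taut string, whose slopes are the entries of $u$. Changing the signs of $y$ and $u$ replaces $(a,b)$ by $(-a,-b)$. Reversing the order of their entries replaces $(a,b)$ by $(-b,-a)$.

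For $a=b=0$, parts (2) and (3) of the next lemma are the known monotonicity and semigroup properties \cite{Ste,FHHT,CFFI}. We include the short proof because we need all boundary signs.

\begin{lemma}\label{lem:basic}
Let $u=T^{ab}_\alpha y$. Then, the following hold.
\begin{enumerate}
\item $\sum_ju_j=\sum_jy_j+(b-a)\alpha$. If $y$ is constant, then so is $u$.
\item If $u$ has a jump of sign $c$ at $j$, then so does $y$.
\item $T^{ab}_{\beta}u=T^{ab}_{\alpha+\beta}y$ for all $\beta\geq0$.
\item Cut $y$ into blocks $y^1,\dots,y^m$ at points $0<x_1<\dots<x_{m-1}<n$. Let $\sigma_1,\dots,\sigma_{m-1}\in\{-1,1\}$, $\sigma_0=a$, and $\sigma_m=b$, and let $v$ be the concatenation of the vectors $T_\alpha^{\sigma_{i-1}\sigma_i}y^i$. Then, $u$ has a jump of sign $\sigma_i$ at every $x_i$ if and only if $v$ does, and in that case $u=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity in (1) follows by summing \eqref{eq:kkt}. For constant $y$, the affine interpolation of $a\alpha$ and $b\alpha$ is a certificate for a constant vector.

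In (2), we have $cz_j=\alpha\geq cz_{j\pm1}$. Therefore,
\[
c(y_{j+1}-y_j)=c(u_{j+1}-u_j)+c(2z_j-z_{j-1}-z_{j+1})>0.
\]

By (2), every jump of $T^{ab}_\beta u$ is a jump of $u$ with the same sign. Hence, the sum of the two certificates satisfies \eqref{eq:kkt} for the input $y$ and the parameter $\alpha+\beta$. This proves (3).

In (4), if $u$ has the stated jumps, then its certificate restricts to a certificate on each block. If $v$ has them, then the certificates of the blocks concatenate to a certificate for $v$. In both cases, $u=v$ by uniqueness.
\end{proof}

The first slope of a string is determined by an exit problem.

\begin{lemma}\label{lem:exit}
Let $\alpha>0$, $u=T^{+,0}_\alpha y$, and $t\in\R$. Assume that there is a first index $\tau\in\{1,\dots,n\}$ with $S_\tau-\tau t\notin(0,h)$. If $S_\tau-\tau t>h$, then $u_1>t$. If $S_\tau-\tau t<0$, then $u_1<t$.
\end{lemma}

\begin{proof}
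By \eqref{eq:kkt}, the quantity $S_j-(u_1+\dots+u_j)=\alpha-z_j$ lies in $[0,h]$. It equals $0$ at upward jumps and $h$ at downward jumps.

Assume that $S_\tau-\tau t>h$ and $u_1\leq t$, and let $m$ be maximal with $u_1,\dots,u_m\leq t$. Then, $S_j-jt\leq h$ for $j\leq m$, so $m<\tau\leq n$. Thus, $u$ jumps upward at $m$, which gives $S_m-mt\leq0$. This contradicts $m<\tau$.

Assume now that $S_\tau-\tau t<0$ and $u_1\geq t$, and let $m$ be maximal with $u_1,\dots,u_m\geq t$. Then, $S_j-jt\geq0$ for $j\leq m$, so $m<\tau$. The downward jump at $m$ gives $S_m-mt\geq h$, again a contradiction.
\end{proof}

\section{Proof of the Integrability, Theorem~\ref{thm:main}}\label{sect:main}

We define $k^\alpha$ by requiring, for Borel sets $I\subset\R$, that
\begin{equation}\label{eq:defk}
\int_I\ell\,k^\alpha_{ab}(\ell,t)\dd t=\mu^\ell_{ab}[k]\big(\{y\in\R^\ell:\ T^{ab}_\alpha y\text{ is constant, with value in }I\}\big).
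\end{equation}
By Lemma~\ref{lem:basic}(1), that value is $(S_\ell+(b-a)\alpha)/\ell$. The right-hand side is therefore a finite, absolutely continuous measure in $I$. Hence, $k^\alpha$ is a kernel, and $k^0=k$. We start with part (i), for all boundary signs.

\begin{proposition}\label{prop:inv}
The image of $\mu^n_{ab}[k]$ under $T^{ab}_\alpha$ is $\mu^n_{ab}[k^\alpha]$.
\end{proposition}

\begin{proof}
Fix a pattern with lengths $\ell_i$, signs $\sigma_i$, jump points $x_i$, and cone $\mathcal C$. Fix also a Borel set $A\subset\mathcal C$. Let $G$ be the set of $y$ such that $T^{ab}_\alpha y$ has this pattern and has heights in $A$. Cutting $y$ at the points $x_i$, Lemma~\ref{lem:basic}(4) gives
\[
G=\big\{y:\ T_\alpha^{\sigma_{i-1}\sigma_i}y^i\text{ is a constant $t_i$ for each }i,\text{ and }(t_1,\dots,t_m)\in A\big\}.
\]
Let $E$ be the set of $y$ that have a jump of sign $\sigma_i$ at every $x_i$. For $y\in E$, the plateaus of $y$ and their types are those of the blocks $y^i$, taken with boundary signs $\sigma_{i-1},\sigma_i$. Hence, on $E$, the measure $\mu^n_{ab}[k]$ agrees with the ordered product of the measures $\mu^{\ell_i}_{\sigma_{i-1}\sigma_i}[k]$.

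By monotonicity, Lemma~\ref{lem:basic}(2), we have $G\subset E$. Together with \eqref{eq:defk}, this yields
\[
\mu^n_{ab}[k](G)=\int_A\prod_{i=1}^m\ell_i\,k^\alpha_{\sigma_{i-1}\sigma_i}(\ell_i,t_i)\dd t_i .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lin}
Part {\rm(ii)} of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
Identity \eqref{eq:linear} follows from Proposition~\ref{prop:inv} and Lemma~\ref{lem:basic}(1). The pattern with one plateau contributes $k_{ab}(n,s/n)$ to $Z[k]_{ab}(n,s)$. Denoting by $Z^*[k]$ the contribution of all other patterns, we get
\begin{equation}\label{eq:inverse}
k_{ab}(n,t)=Z[k]_{ab}(n,nt)-Z^*[k]_{ab}(n,nt).
\end{equation}
The last term involves $k(\ell,\cdot)$ only for $\ell<n$. Thus, \eqref{eq:inverse} recovers $k$ from $Z[k]$ by induction on $n$.
\end{proof}

We turn to the kinetic equation. Denote its right-hand side by $\mathcal Q[k^\alpha]_{ab}(\ell,t)$. With $v:=(b-a)/\ell$, its integrated form is
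\begin{equation}\label{eq:duhamel}
k^\alpha_{ab}(\ell,t)=k_{ab}(\ell,t-\alpha v)+\int_0^\alpha\mathcal Q[k^\beta]_{ab}\big(\ell,t-(\alpha-\beta)v\big)\dd\beta .
\end{equation}
The weight in \eqref{eq:kinetic} measures the relative speed of two plateaus. Indeed, for $v_1:=(c-a)/j$ and $v_2:=(b-c)/(\ell-j)$, we have
\begin{equation}\label{eq:omega}
\omega:=1-c\,\frac{(\ell-j)a+jb}{\ell}=\frac{(\ell-j)(1-ca)+j(1-cb)}{\ell}=\frac{j(\ell-j)}{\ell}\,c\,(v_1-v_2)\geq0 .
\end{equation}

\begin{proposition}\label{prop:kin}
Part {\rm(iii)} of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
The term $\mathcal Q[\,\cdot\,](\ell,\cdot)$ involves only lengths smaller than $\ell$. By induction on $\ell$, equation \eqref{eq:duhamel} has a unique solution $\tilde k^\alpha$, and this solution is a bounded kernel. By injectivity of $Z$, it suffices to prove that $\tilde k^\alpha$ satisfies \eqref{eq:linear}.

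\textbf{Step 1.} Assume that all the functions $k_{ab}(\ell,\cdot)$ are in $C^1_c(\R)$. Then, $\tilde k^\alpha_{ab}(\ell,t)$ is $C^1$ in $(\alpha,t)$, has compact support in $t$ locally uniformly in $\alpha$, and solves \eqref{eq:kinetic} classically.

Fix $n,a,b$, and $\varphi\in C^1_c(\R)$. For each pattern, set $v_i:=(\sigma_i-\sigma_{i-1})/\ell_i$ and
\[
V:=\sum_iv_i\partial_{t_i},\qquad W:=\prod_i\ell_i\,\tilde k^\alpha_{\sigma_{i-1}\sigma_i}(\ell_i,t_i),\qquad \Phi:=\varphi\Big(\sum_i\ell_it_i-(b-a)\alpha\Big).
\]
Since $\sum_i\ell_iv_i=b-a$, we have $(\partial_\alpha+V)\Phi=0$. The divergence theorem gives
\begin{equation}\label{eq:liouville}
\frac{\mathrm d}{\mathrm d\alpha}\int_{\mathcal C}\Phi W=\int_{\mathcal C}\Phi\,(\partial_\alpha+V)W-\sum_{i=1}^{m-1}\sigma_i(v_i-v_{i+1})\int_{\mathcal C_i}\Phi W .
\end{equation}
Here, $\mathcal C_i$ is the face $\{t_i=t_{i+1}\}$ of $\mathcal C$, with Lebesgue measure in the $m-1$ remaining heights. It is the cone of the pattern obtained by merging the plateaus $i$ and $i+1$.

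By the product rule and \eqref{eq:kinetic}, the first integral on the right is a sum of terms, one for each way of splitting one plateau into two with a sign $c$ between them. By \eqref{eq:omega}, each such term equals the corresponding face term in \eqref{eq:liouville} for the split pattern. Every face term arises exactly once in this way. Hence, the sum of \eqref{eq:liouville} over all patterns vanishes. This means that
\[
\int_\R\varphi\big(s-(b-a)\alpha\big)\,Z[\tilde k^\alpha]_{ab}(n,s)\dd s
\]
does not depend on $\alpha$, as desired.

\textbf{Step 2.} In general, approximate each $k_{ab}(\ell,\cdot)$ in $L^1$ by uniformly bounded $C^1_c$ functions with nonnegative entries. By induction on $\ell$ in \eqref{eq:duhamel}, the corresponding solutions stay bounded and converge in $L^1$, locally uniformly in $\alpha$. Moreover, $Z[\,\cdot\,]_{ab}(n,\cdot)$ is a finite sum of bounded multilinear maps on $L^1$. Thus, \eqref{eq:linear} passes to the limit.
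\end{proof}

We now prove part (iv). Series in $w$ are treated coefficient by coefficient, and derivatives of kernels are understood as distributions.

To define the scattering matrix, fix $\alpha$ and $\lambda=i\xi$ with $\xi\in\R$, and write $\psi(t,w)=X(t,we^{-i\xi t})$. The equation $\mathcal L_2\psi=0$ becomes
\begin{equation}\label{eq:X}
\partial_tX=-\Gamma AX,\qquad A_{ab}(t,w):=\sum_{\ell\geq1}w^\ell e^{i\xi\ell t}\,\ell\,k^\alpha_{ab}(\ell,t)\qquad(a,b=\pm1).
\end{equation}
We prescribe the incoming values $X_{ab}(a\infty)=\delta_{ab}I_d$. The \emph{scattering matrix} consists of the outgoing values $\mathcal S^\alpha_{ab}:=X_{ab}(-a\infty)$.

\begin{proposition}\label{prop:lax}
The equations \eqref{eq:kinetic} with $a,b=\pm1$ are equivalent to $[\mathcal L_1,\mathcal L_2]=0$. Moreover, \eqref{eq:X} has a unique solution with the above incoming values, and
\begin{equation}\label{eq:scattering}
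\mathcal S^\alpha_{ab}=\delta_{ab}I_d+\sum_{n\geq1}w^n\int_\R e^{i\xi s}Z[k^\alpha]_{ab}(n,s)\dd s .
\end{equation}
Consequently, $\mathcal S^\alpha=e^{-i\xi\alpha\Gamma}\mathcal S^0e^{i\xi\alpha\Gamma}$.
\end{proposition}

\begin{proof}
Set $Q:=[\Gamma,M]=K-\Gamma K\Gamma$, so that $Q_{ab}=(1-ab)K_{ab}$ and $\Gamma Q=-Q\Gamma$. Multiply \eqref{eq:kinetic} by $\ell w^\ell$ and sum over $\ell$. By \eqref{eq:omega}, the result is
\[
\partial_\alpha DK+\partial_t(K\Gamma-\Gamma K)=Q\,(DK)+(DK)\,Q .
\]
After multiplication by $\Gamma$ on the left, this reads $\partial_\alpha DM-\partial_tQ+[Q,DM]=0$. On the other hand,
\[
[\mathcal L_1,\mathcal L_2]=\partial_\alpha DM-\partial_tQ+[Q,DM]+\lambda\big([\Gamma,DM]-DQ\big),
\]
and the coefficient of $\lambda$ vanishes identically. This proves the equivalence.

Equation \eqref{eq:X}, with its incoming values, is equivalent to
\[
X_{ab}(t)=\delta_{ab}I_d+\sum_{c=\pm1}\int_{\{t':\,a(t'-t)>0\}}A_{ac}(t')X_{cb}(t')\dd t' .
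\]
Since $A$ has no constant term in $w$, iteration gives the unique solution. Its $m$-th term is the sum, over $\sigma_1,\dots,\sigma_{m-1}$, of the integrals of $A_{a\sigma_1}(t_1)\cdots A_{\sigma_{m-1}b}(t_m)$ over $\mathcal C\cap\{a(t_1-t)>0\}$. Letting $t\to-a\infty$ and comparing with \eqref{eq:product}, we obtain \eqref{eq:scattering}. The last assertion follows from \eqref{eq:linear}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We next compute the kernels for the inputs of Remark~\ref{rem:examples}. The change of variables from data to primal and dual solutions was used for the lasso in \cite{Zho}.

\begin{proposition}\label{prop:wh}
Let $k$ be as in \eqref{eq:hmm}. Then, with $z_0:=a\alpha$ and $z_\ell:=b\alpha$,
\begin{equation}\label{eq:wh}
k^\alpha_{ab}(\ell,t)=\int_{[-\alpha,\alpha]^{\ell-1}}\prod_{j=1}^\ell P(t+z_{j-1}-z_j)\dd z_1\cdots\mathrm dz_{\ell-1}.
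\end{equation}
\end{proposition}

\begin{proof}
The measure $\mu^\ell_{ab}[k]$ has density $P(y_1)\cdots P(y_\ell)$. By \eqref{eq:kkt}, the vector $T^{ab}_\alpha y$ is the constant $t$ if and only if $y_j=t+z_{j-1}-z_j$ with $|z_j|\leq\alpha$ for all $j$. Since $S_j=jt+z_0-z_j$, the map $(z_1,\dots,z_{\ell-1},t)\mapsto y$ has Jacobian $\ell$ in absolute value. The claim follows from \eqref{eq:defk}.
\end{proof}

For these inputs, $K$ thus consists of the boundary values of the resolvent kernel of a convolution operator truncated to $[-\alpha,\alpha]$. The link between such resolvents and operators like $\mathcal L_1$ is due to Krein \cite{Kre}.

Finally, we describe the hierarchy from coarse to fine.

\begin{proposition}\label{prop:frag}
Let $d=1$, let $y$ have law $\mu^n_{00}[k]$, and fix $\beta>0$. Given $u_\beta$, the restrictions of the path $(u_\alpha)_{\alpha\leq\beta}$ to the plateaus of $u_\beta$ are independent. The law of each depends on $u_\beta$ only through the type $(a,b)$, the length $\ell$, and the height $t$ of that plateau.

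Assume also that $k$ is bounded and continuous in $t$. Then, the conditional probability that $u_\alpha$ has exactly one jump inside this plateau, of sign $c$ and after its $j$-th entry, is
\[
(\beta-\alpha)\,\omega\,\frac{k^\beta_{ac}(j,t)\,k^\beta_{cb}(\ell-j,t)}{k^\beta_{ab}(\ell,t)}+o(\beta-\alpha)\qquad\text{as }\alpha\uparrow\beta,
\]
with $\omega$ as in \eqref{eq:omega}.
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:inv} shows that, given $u_\beta$, the blocks $y^i$ are independent. The law of each is $\mu^\ell_{ab}[k]$ conditioned on $T^{ab}_\beta y^i$ being the constant $t$. By Lemma~\ref{lem:basic}(2)--(4), the restriction of $u_\alpha$ to this block is $T^{ab}_\alpha y^i$ for all $\alpha\leq\beta$. This proves the first part.

Let $v,v_1,v_2$ be as in \eqref{eq:duhamel} and \eqref{eq:omega}. By Lemma~\ref{lem:basic}, two plateaus separated by a jump of sign $c$ at $j$ move with speeds $v_1$ and $v_2$ until they meet, and then with speed $v$. If $\omega=0$, they never meet. Otherwise, they meet at $\beta'\in(\alpha,\beta]$ and have height $t$ at $\beta$ exactly when their heights at $\alpha$ are
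\[
t_i=t-(\beta-\beta')v-(\beta'-\alpha)v_i,\qquad i=1,2 .
\]
The map $(t,\beta')\mapsto(t_1,t_2)$ has Jacobian $|v_1-v_2|$ in absolute value. By Proposition~\ref{prop:inv} and \eqref{eq:omega}, a version of the conditional probability is therefore
\[
\frac{\omega}{k^\beta_{ab}(\ell,t)}\int_\alpha^\beta k^\alpha_{ac}(j,t_1)\,k^\alpha_{cb}(\ell-j,t_2)\dd\beta' .
\]
The kernels are jointly continuous in $(\alpha,t)$ by \eqref{eq:duhamel}, and the claim follows.
\end{proof}

\section{Proof of the Decay Rates, Theorem~\ref{thm:rate}}\label{sect:rate}

In this section, the samples are i.i.d.\ with a density, $k$ is the corresponding kernel with $d=1$, and $\alpha>0$. For $c=\pm1$, let $g_c(t)$ be the probability that the walk $\big(c(S_j-jt)\big)_{j\geq1}$ first leaves $(0,h)$ through the top.

For fixed $t$, this walk a.s.\ leaves $(0,h)$ and never hits $0$ or $h$, so $g_c$ is continuous. Considering the first step shows that $g_c(t)$ tends to $1$ as $ct\to-\infty$ and to $0$ as $ct\to+\infty$. We set
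\[
q_h:=g_+g_-,\qquad H_{cc'}(t):=\sum_{\ell\geq1}\ell\,k^\alpha_{cc'}(\ell,t),
\]
and denote by $\osc_\ell$ the oscillation of the bridge $(S_j-jS_\ell/\ell)_{0\leq j\leq\ell}$.

\begin{proposition}\label{prop:exact}
The limit $\rho(\alpha)$ exists, and
\begin{equation}\label{eq:rho}
\rho(\alpha)=\int_\R\big(g_+\dd g_--g_-\dd g_+\big).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item $g_+\dd g_--g_-\dd g_+=\sum_{c,c'=\pm1}g_{-c}H_{cc'}g_{c'}\dd t$.
\item $q_h(t)=\lim_n\frac1n\EE\,\#\{j:\ (u_\alpha)_j<t<(u_\alpha)_{j+1}\}$.
\item For every Borel set $I$,
\[
\int_Ig_{-c}H_{cc'}g_{c'}\dd t\leq\liminf_n\frac1n\EE\,\#\{\text{plateaus of $u_\alpha$ of type $(c,c')$ with height in }I\}.
\]
\item For every Borel function $\varphi\geq0$,
\[
\int_\R\varphi H_{cc}\dd t=\sum_{\ell\geq1}\frac1\ell\,\EE\big[\varphi(S_\ell/\ell);\ \osc_\ell\leq h\big].
\]
\end{enumerate}
\end{proposition}

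\begin{proof}
Let $R^c_n$ be the first entry of $T^{c,0}_\alpha(y_1,\dots,y_n)$. By Lemma~\ref{lem:exit} and a change of sign,
\begin{equation}\label{eq:Rlimit}
\PP\big(c(R^c_n-t)>0\big)\to g_c(t)\qquad\text{for all }t .
\end{equation}
By reversal, the last entry of $T^{0,c}_\alpha(y_1,\dots,y_n)$ has the law of $R^{-c}_n$.

Let $L$ be the last entry of $T^{0,c}_\alpha(y_1,\dots,y_j)$, and let $R$ be the first entry of $T^{c,0}_\alpha(y_{j+1},\dots,y_n)$. These variables are independent. By Lemma~\ref{lem:basic}(4), the vector $u_\alpha$ has a jump of sign $c$ at $j$ if and only if $c(R-L)>0$, and it then jumps from $L$ to $R$. As $\min(j,n-j)\to\infty$, the probabilities of an upward and of a downward jump thus both tend to
\[
\int_\R g_+\dd g_-=-\int_\R g_-\dd g_+ .
\]
Averaging over $j$ gives \eqref{eq:rho}. The same argument gives (2).

Cutting at two points instead, we see that a given run of $\ell$ entries is a plateau of type $(c,c')$ with height in $I$ with probability tending to $\int_Ig_{-c}\,\ell k^\alpha_{cc'}(\ell,\cdot)\,g_{c'}\dd t$, as its distance to both ends tends to infinity. Fatou's lemma in $\ell$ gives (3).

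Next, for $\ell<n$, the probability that the first plateau of $T^{c,0}_\alpha y$ has length $\ell$, type $(c,c')$, and height in $\mathrm dt$ is
\[
\ell\,k^\alpha_{cc'}(\ell,t)\,\PP\big(c'(R^{c'}_{n-\ell}-t)>0\big)\dd t .
\]
If this plateau has length at least $2m$, then $|S_{2m}-2S_m|\leq2h$ by \eqref{eq:kkt}. Conditioning on $S_m$ shows that the probability of this event tends to $0$ as $m\to\infty$. The lengths are therefore tight, and \eqref{eq:Rlimit} yields
\[
-c\dd g_c=\sum_{c'=\pm1}H_{cc'}g_{c'}\dd t .
\]
Multiplying by $g_{-c}$ and summing over $c$ gives (1).

Finally, $T^{cc}_\alpha(y_1,\dots,y_\ell)$ is constant if and only if $0\leq c(S_j-jS_\ell/\ell)\leq h$ for all $j$, and its value is then $S_\ell/\ell$. Almost surely, exactly one of the $\ell$ cyclic shifts of the samples satisfies the lower bound, as in \cite{Spi}. The upper bound for this shift means that $\osc_\ell\leq h$. Cyclic shifts preserve $S_\ell$, $\osc_\ell$, and the law of the samples, so (4) follows from \eqref{eq:defk}.
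\end{proof}

From now on, we assume (a) or (b), and we let $h\to\infty$. The natural length and height of a plateau are
\[
N:=h^\gamma,\qquad\delta:=h/N .
\]
Fix $B\geq1$. Using Proposition~\ref{prop:exact}(1), we write $\rho=\rho_{\rm low}+\rho_{\rm ext}+\rho_{\rm step}$. The first term is the integral over $|t|\leq B\delta$. The other two are the integrals over $|t|>B\delta$ of the summands with $c'=-c$ (extremal plateaus) and with $c'=c$ (steps of a staircase), respectively. Constants $C$ depend only on the law of $y_1$, while $o(1)$ terms may also depend on $B$ and $\eps$.

\begin{lemma}\label{lem:ext}
For large $h$,
\[
\sum_{c=\pm1}\int_\R g_{-c}^2H_{c,-c}\dd t\leq\frac CN,\qquad \sup_tq_h(t)\leq\frac CN,\qquad \rho_{\rm ext}\leq2\,\PP(|y_1|>h/4)+\frac{C}{B^{1/\gamma}N}.
\]
\end{lemma}

\begin{proof}
Let $\nu_0:=0$, and let $\nu_r$ be the first $j>\nu_{r-1}$ with $|S_j-S_{\nu_{r-1}}|\geq h/4$. The pairs
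\[
(\Delta_r,Y_r):=(\nu_r-\nu_{r-1},\,S_{\nu_r}-S_{\nu_{r-1}})
\]
are i.i.d., and $N/C\leq\EE\Delta_1<\infty$, the lower bound being due to \eqref{eq:R2}.

Call a plateau \emph{outer} if it is a maximum, of type $(+,-)$, with height $t\geq0$, or a minimum, of type $(-,+)$, with height $t\leq0$. If an outer plateau occupies the indices in $(x,x+\ell]$, then \eqref{eq:kkt} gives
\begin{equation}\label{eq:outer}
|S_{x+\ell}-S_x|=h+\ell|t| .
\end{equation}
If an extremal plateau is not outer, then the next extremal plateau, when it exists, is outer and has a larger value of $|t|$. Hence, for any threshold on $|t|$, the number of extremal plateaus above it is at most one plus twice the number of outer plateaus above it.

By \eqref{eq:outer}, each outer plateau contains some $\nu_r$. The renewal theorem and Proposition~\ref{prop:exact}(3) give the first bound. The second follows from the same count and Proposition~\ref{prop:exact}(2), because a maximum lies between any two upward crossings of a level.

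For the third bound, call $r$ \emph{bad} if $|Y_r|>h/2$ or $\Delta_r<N/(2B)$. If $r$ is not bad, then $|Y_r|\leq B\delta\Delta_r$. Suppose that $(x,x+\ell]$ contains no $\nu_r$ with bad $r$. Among the cycles $[\nu_{r-1},\nu_r]$ that end in this interval, all but the first lie in $[x,x+\ell]$. Therefore,
\[
|S_{x+\ell}-S_x|<\frac h4+\frac h2+B\delta\ell+\frac h4 .
\]
By \eqref{eq:outer}, each outer plateau with $|t|>B\delta$ thus contains some $\nu_r$ with bad $r$. By the law of large numbers, these points have density at most
\[
\frac{\PP(|Y_1|>h/2)+\PP(\Delta_1<N/(2B))}{\EE\Delta_1}\leq\PP(|y_1|>h/4)+\frac{C}{B^{1/\gamma}N}.
\]
Here, we used \eqref{eq:R2} and the bound $\PP(|Y_1|>h/2)\leq\sum_{j\geq1}\PP(\Delta_1\geq j)\,\PP(|y_j|>h/4)$.
\end{proof}

We next show that levels far above $\delta$ are crossed essentially only at spikes.

\begin{lemma}\label{lem:q}
Fix $\eps\in(0,1)$, and set $\eta(t):=(\delta/t)^{1/\gamma}+1/h$. For large $h$ and all $t>0$,
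\[
\big(1-C\eta(t)\big)\,\PP(\pm y_1>h+t)\leq q_h(\pm t)\leq\PP\big(\pm y_1>(1-\eps)h\big)+C_\eps\frac{\eta(t)}N .
\]
\end{lemma}

\begin{proof}
By symmetry, we treat only the upper sign. Let $X_j:=S_j-jt$, and let $\tau$ be the first $j\geq1$ with $X_j\notin(0,h)$. Set $m:=\lceil h/t\rceil$, so that $m^{1/\gamma}/h\leq\eta(t)$.

\textbf{Step 1.} We claim that
\begin{equation}\label{eq:chi}
1-C\eta(t)\leq g_-(t)\,\EE\tau\leq1 .
\end{equation}
Let $\zeta$ be the first time at which the oscillation of $X_0,\dots,X_\zeta$ is at least $h$. Let $E_j$ be the event that these values have their minimum at $\zeta$ and their maximum at $j$. Up to a null set, $E_j$ means that $0<X_j-X_i<h$ for $0\leq i<j$, and that $(X_j-X_{j+i})_{i\geq1}$ first leaves $(0,h)$ through the top. Reversing the first $j$ samples gives $\PP(E_j)=\PP(\tau>j)\,g_-(t)$. The events $E_j$ are disjoint, so
\[
g_-(t)\,\EE\tau=\PP\Big(X_\zeta=\min_{i\leq\zeta}X_i\Big).
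\]
If $\max_{j\leq2m}|S_j|<h/2$, then $X$ never rises by $h$ up to time $2m$, and $X_{2m}<-h$. In that case, the last event occurs. Thus, \eqref{eq:chi} follows from \eqref{eq:R2}.

\textbf{Step 2.} The events $\{\tau>j,\ y_{j+1}>h+t\}$, $j\geq0$, are disjoint, and each forces an exit through the top. Hence, $g_+(t)\geq\EE\tau\,\PP(y_1>h+t)$. The lower bound follows from \eqref{eq:chi}.

\textbf{Step 3.} Let $h':=\eps h/2$, and denote by $\hat g_\pm$ the exit probabilities for $(0,h')$. To leave $(0,h)$ through the top, $X$ must first leave $(0,h')$ through the top. Either the sample at that time exceeds $(1-\eps)h$, or $X$ is then below $h-h'$ and must rise by a further $h'$. By the strong Markov property,
\[
g_+(t)\leq\EE\tau\,\PP\big(y_1>(1-\eps)h\big)+\hat g_+(t)\,\PP\Big(\sup_jX_j\geq h'\Big).
\]
Since $mt\geq h$ and $\gamma>1$, estimate \eqref{eq:R2} gives
\[
\PP\Big(\sup_jX_j\geq h'\Big)\leq\PP\Big(\max_{j\leq m}S_j\geq h'\Big)+\sum_{i\geq0}\PP\Big(\max_{j\leq2^{i+1}m}S_j\geq2^ih\Big)\leq C_\eps\eta(t).
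\]
We multiply the bound for $g_+$ by $g_-$. The upper bound then follows from \eqref{eq:chi} and from $g_-\hat g_+\leq q_{h'}\leq C_\eps/N$, which holds by Lemma~\ref{lem:ext}.
\end{proof}

\begin{lemma}\label{lem:step}
Set $\Theta(x):=\theta\,\PP(y_1>x)+(1-\theta)\,\PP(y_1<-x)$. For every $\eps\in(0,1)$,
\[
(2-o(1))\,\Theta(h+1)\log N\leq\rho_{\rm step}\leq(2+o(1))\,\Theta\big((1-\eps)h\big)\log N+\frac{C_\eps B^{-1/4}+o(1)}N .
\]
Moreover, $\rho_{\rm low}\leq CB/N$ for large $h$.
\end{lemma}

\begin{proof}
Set $V_\ell:=|S_\ell|/(\ell\delta)$ and $x_\ell:=(\ell/N)^{1-1/\gamma}$. By \eqref{eq:R2} and \eqref{eq:R3},
\begin{equation}\label{eq:V}
\PP(V_\ell>1)\leq C/x_\ell,\qquad\PP(V_\ell\leq v)\leq C\big(vx_\ell+\ell^{-1/\gamma}\big)\quad\text{for }v>0 .
\end{equation}
For each $\kappa>0$, the sums $\sum_{\ell\leq N}x_\ell^\kappa/\ell$ and $\sum_{\ell>N}x_\ell^{-\kappa}/\ell$ are bounded in $N$. By Proposition~\ref{prop:exact}(4),
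\begin{equation}\label{eq:stepsum}
\rho_{\rm step}=2\sum_{\ell\geq1}\frac1\ell\,\EE\big[q_h(S_\ell/\ell);\ V_\ell>B,\ \osc_\ell\leq h\big].
\end{equation}

\textbf{Step 1.} We insert the upper bound of Lemma~\ref{lem:q} into \eqref{eq:stepsum}. By \eqref{eq:R1} for $\ell\leq N$ and by \eqref{eq:V} for $\ell>N$,
\[
\sum_\ell\frac1\ell\,\PP(S_\ell>\ell\delta)\leq(\theta+o(1))\log N,\qquad\sum_\ell\frac1\ell\,\PP(S_\ell<-\ell\delta)\leq(1-\theta+o(1))\log N .
\]
This gives the main term. It also shows that the summand $1/h$ in $\eta$ contributes $o(1/N)$.

The other summand in $\eta$ is $V_\ell^{-1/\gamma}$, which is at most $B^{-1/4}V_\ell^{-1/4}$ on $\{V_\ell>B\}$. For $\ell\leq N$, distinguishing whether $V_\ell\leq x_\ell^{-1/2}$ and using \eqref{eq:V}, we get
\[
\EE\big[V_\ell^{-1/4};\ V_\ell>1\big]\leq C\big(x_\ell^{1/8}+\ell^{-1/\gamma}\big).
\]
For $\ell>N$, this expectation is at most $C/x_\ell$. Summing with weights $1/\ell$ proves the upper bound.

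\textbf{Step 2.} Fix $\kappa\in(0,1/2)$. By \eqref{eq:R1}, \eqref{eq:R2}, and \eqref{eq:V},
\[
\PP\big(\delta\log h\leq S_\ell/\ell\leq1,\ \osc_\ell\leq h\big)\to\theta\qquad\text{uniformly for }N^\kappa\leq\ell\leq N^{1-\kappa}.
\]
On this event, $V_\ell>B$ for large $h$, and Lemma~\ref{lem:q} gives $q_h(S_\ell/\ell)\geq(1-o(1))\,\PP(y_1>h+1)$. The same holds for $-S_\ell$ and $-y_1$, with $1-\theta$ in place of $\theta$. Hence, \eqref{eq:stepsum} is at least $(2-4\kappa-o(1))\,\Theta(h+1)\log N$. Since $\kappa$ is arbitrary, the lower bound follows.

\textbf{Step 3.} By Lemma~\ref{lem:ext} and Proposition~\ref{prop:exact}(4),
\[
\rho_{\rm low}\leq\frac CN\Big(1+\sum_{\ell\leq N}\frac1\ell\,\PP(V_\ell\leq B)+\sum_{\ell>N}\frac1\ell\,\PP(\osc_\ell\leq h)\Big).
\]
The first sum is at most $CB$ by \eqref{eq:V}. If $\osc_\ell\leq h$, then $|S_{2m}-2S_m|\leq2h$ for $m=\lfloor\ell/2\rfloor$. By \eqref{eq:R3}, this has probability at most $Ch\ell^{-1/\gamma}$, so the second sum is bounded.
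\end{proof}

It remains to evaluate $\rho_{\rm low}$ when the variance is finite.

\begin{lemma}\label{lem:low}
In case {\rm(a)}, we have $h^2\rho_{\rm low}\to\int_{-B}^Bs^2/\sinh^2s\dd s$.
\end{lemma}

\begin{proof}
We claim that, for each $s\in\R$,
\begin{equation}\label{eq:glimit}
h\,g_\pm(s/h)\to m_\mp\frac{s\,e^{\mp s}}{\sinh s},
\end{equation}
where the fraction equals $1$ at $s=0$. The functions $g_\pm$ are monotone and the limits are continuous. Thus, \eqref{eq:glimit} holds uniformly on $[-B,B]$, and the Stieltjes integrals defining $\rho_{\rm low}$ converge. The limiting integrand is $2m_+m_-s^2/\sinh^2s$, so the lemma follows from \eqref{eq:R4}.

By symmetry, it suffices to prove \eqref{eq:glimit} for $g_+$. Let $t:=s/h$, and define $X$ and $\tau$ as in the proof of Lemma~\ref{lem:q}.

\textbf{Step 1.} Consider the measure $G:=\sum_{j\geq0}\PP(X_j\in\cdot\,,\ \tau>j)$ on $[0,h)$. Reversing the first $j$ samples shows that $G$ is dominated by the renewal measure of the strict ascending ladder heights of $X$; see \cite[XII.2]{Fel}. For some $\kappa>0$ and all large $h$, a ladder increment exceeds $\kappa$ with probability at least $\PP(y_1-t>\kappa)\geq\kappa$. Hence, $G$ gives mass at most $C$ to each unit interval. In particular, $\EE\tau\leq Ch$.

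Let $\Xi$ be the distance from $X_\tau$ to $[0,h]$. Decomposing according to $X_{\tau-1}$, we obtain, for $|t|\leq1$,
\[
\PP(\Xi>r)\leq C\sum_{i\geq0}\PP(|y_1|>r+i-1).
\]
The right-hand side does not depend on $h$, and it is integrable in $r\geq0$ because $\EE y_1^2<\infty$. Thus, $\Xi$ is uniformly integrable. Almost surely, for large $h$, the time $\tau$ is the first $j$ with $S_j<0$. Therefore,
\begin{equation}\label{eq:overshoot}
\EE[\Xi;\ X_\tau\leq0]\to m_-,\qquad\EE[\Xi;\ X_\tau\geq h]\to0 .
\end{equation}

\textbf{Step 2.} Choose $\varphi\in C^\infty_c(\R)$ with $\varphi(x)=\int_0^xe^{2sr}\dd r$ on $[0,1]$. Then, $\frac12\varphi''=s\varphi'$ on $[0,1]$. Taylor's formula and dominated convergence give
\[
\EE\,\varphi\big(x+(y_1-t)/h\big)-\varphi(x)=o(h^{-2})\qquad\text{uniformly for }x\in[0,1].
\]
Summing up to time $\tau$ and using $\EE\tau\leq Ch$, we get $h\,\EE\varphi(X_\tau/h)\to0$.

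Since $\varphi$ is Lipschitz, $\varphi(0)=0$, and $\varphi'(0)=1$, uniform integrability and \eqref{eq:overshoot} show that the exits through the bottom contribute $-m_-+o(1)$ to $h\,\EE\varphi(X_\tau/h)$. The exits through the top contribute $h\,g_+(t)\varphi(1)+o(1)$. As $\varphi(1)=e^s\sinh(s)/s$, this proves \eqref{eq:glimit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The existence of $\rho$ and formula \eqref{eq:rho} are part of Proposition~\ref{prop:exact}.

In case (a), we have $N=4\alpha^2$, $2\Theta(x)=\PP(|y_1|>x)$, and $\PP(|y_1|>h/4)=o(1/N)$. Moreover, $\int_\R s^2/\sinh^2s\dd s=\pi^2/3$. The two inequalities follow from Lemmas~\ref{lem:ext} and~\ref{lem:low}, and from Lemma~\ref{lem:step} with $\eps/2$ in place of $\eps$, by choosing first $B$ and then $h$ large. The upper inequality shows that the tail condition is sufficient, and the lower one shows that it is necessary.

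In case (b), take $B=1$. By Lemmas~\ref{lem:ext} and~\ref{lem:step}, we have $\rho_{\rm low}+\rho_{\rm ext}=O(1/N)$. Since $\Theta(x)\sim(\theta c_++(1-\theta)c_-)x^{-\gamma}$ and $\eps$ is arbitrary, Lemma~\ref{lem:step} gives
\[
\rho(\alpha)\sim\rho_{\rm step}\sim2\big(\theta c_++(1-\theta)c_-\big)\frac{\log N}{N}.
\]
Recalling that $N=(2\alpha)^\gamma$ concludes the proof.
\end{proof}

\end{document}
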